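# Uncheckable Blindspots: The Covering Criterion for Higher-Order Message-Passing Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing fails to separate two connected graphs of equal size exactly when they have a finite common cover, and this can be tested in polynomial time. Eitan et al. (2025) extended one direction of this equivalence to combinatorial complexes and used it to expose the blindspots of higher-order message-passing (HOMP). We ask whether their criterion can be checked, and whether it is exact for some stronger architecture. In the first part of the paper, we show that both answers are negative. There is a fixed two-dimensional complex for which no algorithm decides whether an input complex shares a cover with it. Undecidability persists for homeomorphic pairs obtained by triangular lifting of bounded-degree graphs. Consequently, no computable architecture has exactly the blindspots that finite covers predict. In the second part, we study when a common cover can be chosen finite. We extend Leighton's graph covering theorem to all finite simplicial complexes with virtually nilpotent fundamental group, and show that it fails for every finitely presented group containing $F_2\times\mathbb Z$.

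## 1 Introduction

Covering maps explain the limitations of message-passing on graphs completely. Two connected graphs with equally many nodes are indistinguishable if and only if their universal covers are isomorphic. By Leighton's theorem, this happens if and only if some finite graph covers both (Angluin, 1980; Leighton, 1982). Every blindspot therefore has a finite geometric witness, whose existence is decided by color refinement.

Eitan et al. (2025) brought this viewpoint to HOMP (Hajij et al., 2022). They proved that connected complexes with equally many nodes and a common cover are HOMP-indistinguishable. They then built covers by hand to show that HOMP misses diameter, orientability, planarity and homology. It is tempting to expect the rest of the graph theory to follow, perhaps after HOMP is given better access to the way cells fit together. This leads to our question: *Can the covering criterion be checked, and is there any architecture for which it is exact?*

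We show that the analogy with graphs breaks down in dimension two. Undecidability in topology is usually inherited from a complicated fundamental group, but our complexes are homotopy equivalent to products of two graphs. The two members of each pair even triangulate the same space, and differ only in the lengths of some pendant paths.

**Our contributions.** (1) We prove that the covering criterion is undecidable, for both finite and arbitrary covers, even when one complex is fixed. (2) We show that the smallest finite common cover has no computable size bound. (3) We rule out a converse to the finite-cover criterion for every computable architecture. (4) We prove Leighton's theorem, and hence decidability, for virtually nilpotent fundamental groups. (5) We show that Leighton's theorem already fails for $F_2\times\mathbb Z$.

## 2 Previous Work

**Expressivity of topological networks.** Bamberger (2022) used covers to generate indistinguishable graphs, and Eitan et al. (2025) extended this approach to complexes. More recently, Akbari et al. (2026) studied topological networks through counting logics, and De Santis et al. (2026) gave complete refinement tests for graphs embedded in surfaces. These works analyze particular tests, whereas Theorem 4.7 concerns all computable architectures.

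**Common covers.** Leighton's theorem fails for square complexes covered by a product of trees (Burger & Mozes, 2000; Wise, 2007), and Dergacheva & Klyachko (2023) found very small counterexamples. Bridson & Shepherd (2022) extended the theorem to regular coverings by quasitrees, which handles complexes with free fundamental group. The closest undecidability result we know is that of Bridson & Wilton (2015): one cannot decide whether a single complex has a nontrivial connected finite cover. We know of no earlier undecidability result for combinatorial common covers.

**Techniques we borrow.** Our gadgets are those of Cai, Fürer & Immerman (1992), in the linear-equation form of Atserias et al. (2009). Turning a halting computation into a finite algebraic model goes back to Gurevich (1966), and Kharlampovich (1981) simulated machines inside abelian normal subgroups. We also use history recording (Bennett, 1973) and the expansion of Magnus (1935). Our main theorem has the same form as the theorem of Gurevich & Koryakov (1972) on periodic tilings. The positive result follows the approach of Kitchens & Schmidt (1989) to periodic points of group shifts.

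## 3 Preliminaries

**Notation.** We write $\mathbb F_p$ for the field with $p$ elements, $F(\Omega)$ for the free group on $\Omega$, and $F_2$ for the free group of rank two. For $i\in\{0,1\}$, let $P_i$ be the set of $n$ such that the $n$-th Turing machine outputs $i$ on input $n$. By Kleene's classical diagonal argument, no decidable set contains $P_1$ and is disjoint from $P_0$. "Enumerable" means recursively enumerable.

**Complexes.** A *complex* is a featureless simplicial complex, regarded as a combinatorial complex (CC) whose rank function is dimension. Inputs are finite and connected, while covers may be infinite. The *triangular lift* of a graph adds a 2-cell on each triangle.

**Coverings.** For each rank $r$, a cell $x$ has four natural neighborhoods. The two incidence neighborhoods consist of the $r$-cells containing $x$ and the $r$-cells contained in $x$. The adjacency and co-adjacency neighborhoods consist of the cells of the same rank as $x$ that lie with $x$ in an $r$-cell, or share an $r$-cell with $x$, respectively.

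A *CC covering* is a rank-preserving surjection that restricts to a bijection on each natural neighborhood (Eitan et al., 2025, Definition 4.1). Over a simplicial complex, this is the usual notion of simplicial covering (Lemma A.1). In particular, two inputs have a common cover exactly when their universal covers are isomorphic.

Theorem 4.2 of Eitan et al. states that inputs with equally many nodes and a common cover are HOMP-indistinguishable. Its proof counts the cells of the cover, so we take the finite version as the criterion. We treat arbitrary covers as well. Both "a finite common cover exists" and "no common cover exists" are enumerable conditions (Lemma A.2).

## 4 Undecidability of the Covering Criterion

**Theorem 4.1 (Main theorem).** *There are a finite connected 2-dimensional complex $X_*$ and a computable sequence of pairs $(X_n,Y_n)$ of such complexes with the following properties.*

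1. *$X_n$ covers $X_*$.*
2. *$X_n$ and $Y_n$ are homeomorphic, have equally many cells of each rank, and are homotopy equivalent to a product of two graphs. Both are triangular lifts of graphs whose degrees are bounded independently of $n$.*
3. *If $n\in P_1$, they have a finite common cover. If $n\in P_0$, they have no common cover.*

**Corollary 4.2.** *The following questions about an input $Y$ are undecidable:*

- *(a) Do $Y$ and $X_*$ have a finite common cover?*
- *(b) Do they have any common cover?*
- *(c) Given the promise that they have a common cover, do they have a finite one?*

*Moreover, no computable function of the size of $Y$ bounds the size of the smallest finite common cover when one exists.*

*Proof.* The complexes $X_n$ and $X_*$ have the same universal cover. So for $Y=Y_n$, the answers to (a) and (b) are positive on $P_1$ and negative on $P_0$, and neither question is decidable.

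An algorithm for (c) would make the negative instances of (a) enumerable: they are the inputs that it rejects, together with those having no common cover. The positive instances are also enumerable, so (a) would be decidable. A computable size bound would decide (a) by exhaustive search. ∎

We prove Theorem 4.1 by translating machines into linear equations, and linear equations into complexes.

### 4.1 Linear systems as complexes

The isomorphisms between two universal covers, if there are any, form a coset of an automorphism group. This makes linear equations a natural kind of constraint to encode.

**Definition 4.3 (Linear system).** A *linear system over a group $G$* has finitely many unknown functions $x_i:G\to\mathbb F_2$ and finitely many equations

$$\sum_{t\in T_j}x_{i_t}(gh_t)=b_j(g)\qquad\text{for all }g\in G.$$

The sets $T_j$ of *terms* are finite, nonempty and disjoint, each $h_t$ belongs to $G$, and every unknown occurs in some term. A family of functions is *periodic* if it factors through a finite quotient of $G$.

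**Proposition 4.4 (Covers are solutions).** *Let $B$ be a finite connected complex of dimension at most two, with minimum node degree at least two and fundamental group $G$. Fix the left-hand sides of a linear system over $G$. Then there is a finite complex $X_*$ with the following property. From any finite quotient $G/N$ and right-hand side $b$ factoring through it, one can construct finite connected 2-dimensional complexes $X,Y$ such that:*

1. *$X$ covers $X_*$, and the node degrees of $Y$ are at most the maximum degree of $X_*$.*
2. *$X$ and $Y$ are homeomorphic triangular lifts with equally many cells of each rank. They are homotopy equivalent to the cover of $B$ corresponding to $N$.*
3. *They have a common cover if and only if the system has a solution.*
4. *They have a finite common cover if and only if it has a periodic solution.*

*Proof sketch.* Represent each value $x_i(g)$ by two interchangeable nodes, and each equation by a parity gadget. Attach the resulting graph to the universal cover of $B$ by a cylinder of triangles. The triangles prevent covers from unrolling the cycles among the constraints. An isomorphism then amounts to a choice of pairs to swap, and the gadgets force that choice to solve the system. The full proof is in Appendix B.

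### 4.2 Machines as linear systems

**Proposition 4.5.** *There are a finite set $\Omega$, fixed left-hand sides over $G=F(\Omega)\times F(\Omega)$, and right-hand sides $b^{(n)}$ such that the system has a periodic solution for $n\in P_1$ and no solution for $n\in P_0$. From $n$, one can compute a finite quotient $G/(D_n\times D_n)$ and the values of $b^{(n)}$ as a function on it.*

*Proof sketch.* The two free factors hold the two stacks of a reversible machine. Words are represented by Magnus coefficients, on which taking a finite difference removes the last letter. Each machine rule thus becomes a linear equation. A run with output 0 derives $1=0$, while a run with output 1 sums to a periodic solution. The full proof is in Appendix C.

*Proof of Theorem 4.1.* Let $B$ triangulate the product of two wedges of $|\Omega|$ circles. Apply Proposition 4.4 to the systems of Proposition 4.5. The cover of $B$ corresponding to $D_n\times D_n$ is a product of two graphs. ∎

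### 4.3 Consequences for architectures

**Definition 4.6.** A *computable architecture* is a sequence of models $\mathsf M_1,\mathsf M_2,\dots$ such that the real vector $\mathsf M_i(X)$ can be computed to any precision from $i$ and $X$. It *obeys the criterion* if all its models agree on any two inputs with equally many nodes and a finite common cover.

Networks with rational weights and computable operations form computable architectures. When outputs depend continuously on the weights, rational weights separate every pair that real weights do. We assume neither locality nor efficiency, so models may use arbitrary precomputed features.

**Theorem 4.7 (No converse).** *Suppose a computable architecture obeys the criterion.*

1. *For infinitely many $n$, it cannot distinguish $X_n$ from $Y_n$, although they have no finite common cover.*
2. *If its indistinguishability relation is decidable, then infinitely many of these pairs have no common cover at all.*

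*Proof.* Let $D$ be the set of $n$ for which some model distinguishes the pair, and let $C$ be the set of $n$ for which a finite common cover exists. These sets are enumerable and disjoint. By Theorem 4.1, $C$ contains $P_1$ and avoids $P_0$, so it is undecidable. Hence the complement of $C\cup D$ is infinite, proving (1).

In case (2), the complement of $D$ is a decidable set containing $P_1$. It meets $P_0$ in infinitely many points, since otherwise deleting those points would give a decidable separator. ∎

Part (2) applies whenever indistinguishability is decided by a refinement procedure that stabilizes, as it is for Weisfeiler–Leman tests.

## 5 When Finite Covers Suffice

By Lemma A.2, the criterion is decidable on any class where a common cover implies a finite one. Triangulated manifolds are a familiar example. An automorphism of the universal cover is determined by its restriction to one top-dimensional simplex, so both deck groups have finite index in the automorphism group.

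The next theorem needs no such rigidity. It applies, for instance, to every complex homotopy equivalent to a torus, however singular the complex is.

**Theorem 5.1 (Nilpotent Leighton theorem).** *Let $X,Y$ be finite connected complexes of any dimension, with $\pi_1(X)$ virtually nilpotent. If they have a common cover, they have a finite one. In particular, the criterion is decidable for such pairs.*

*Proof sketch.* Up to finite index, the two deck groups agree modulo a compact group of automorphisms. We filter this compact group so that each factor is abelian or a product of finite simple groups. We then conjugate the deck groups into agreement one factor at a time, passing to finite index at each step. The full proof is in Appendix D.

Leighton's theorem thus holds for free groups and for free abelian groups. It fails for the simplest direct product of such groups that belongs to neither class.

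**Proposition 5.2.** *Let $G$ be a finitely presented group containing $F_2\times\mathbb Z$. Some compact 2-dimensional polyhedron with fundamental group $G$ has two triangulations with a common cover but no finite common cover.*

*Proof.* Write the subgroup as $H=F(a,b)\times\langle\tau\rangle$, and consider

$$x(ga)+x(g)+x(g\tau)=0,\qquad x(gb)+x(g)=1.$$

The first equation is the rule of Ledrappier (1978). Solutions on $H$ extend to $G$ one left coset at a time, and periodic solutions on $G$ restrict to periodic solutions on $H$. By Proposition 4.4, it suffices to show that over $H$ there is a solution but no periodic one.

For $f\in F(a,b)$, define the row $r_f=(x(f\tau^k))_{k\in\mathbb Z}$, and put $(\Delta r)_k=r_k+r_{k+1}$. The equations become

$$r_{fa}=\Delta r_f,\qquad r_{fb}=r_f+\mathbf 1.$$

Both operations are surjective on $\mathbb F_2^{\mathbb Z}$. We can therefore choose rows successively, moving outward in the Cayley tree of $F(a,b)$.

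In a periodic solution, the set of rows is finite. The map $\Delta$ sends this set onto itself, so it is injective there. But $r_f$ and $r_{fb}$ are distinct rows with the same image. ∎

The table summarizes the resulting picture.

| Fundamental group | Common cover implies a finite one | Criterion | Source |
|---|---|---|---|
| Free | Yes | Decidable | Bridson & Shepherd (2022), Lemma A.2 |
| Virtually nilpotent | Yes | Decidable | Theorem 5.1 |
| $F_2\times\mathbb Z$ | No | Not determined here | Proposition 5.2 |
| $F_2\times F_2$ | No | Undecidable | Remark C.1 |

## 6 Conclusion

Common covers certify blindspots of HOMP, but from dimension two onward no algorithm determines whether such a certificate exists. No computable redesign of the architecture makes finite covers account for exactly its blindspots. For virtually nilpotent fundamental groups, on the other hand, finite covers suffice and their existence can be decided.

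**Limitations and future work.** The complex $X_*$ encodes a universal machine and is not a manifold, so our results do not predict behavior on typical meshes. We give no explicit size bound in Theorem 5.1. We also leave open whether the criterion is decidable for $F_2\times\mathbb Z$, and whether Theorem 5.1 extends to complexes homotopy equivalent to closed hyperbolic surfaces.

## References

- A. Akbari, A. H. Souza, V. Garg. The logical expressiveness of topological neural networks. arXiv:2604.19212, 2026.
- D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
- A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. *Theoret. Comput. Sci.*, 2009.
- J. Bamberger. A topological characterisation of Weisfeiler–Leman equivalence classes. *TAG-ML*, 2022.
- C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.
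- M. R. Bridson, S. Shepherd. Leighton's theorem: extensions, limitations and quasitrees. *Algebr. Geom. Topol.*, 2022.
- M. R. Bridson, H. Wilton. The triviality problem for profinite completions. *Invent. Math.*, 2015.
- M. Burger, S. Mozes. Lattices in product of trees. *Publ. Math. IHÉS*, 2000.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- F. F. De Santis, S. Lüderssen, P. Indri, N. M. Kriege, T. Gärtner, T. Drucks. Weisfeiler–Leman for embedded graphs: topological message passing on surfaces. arXiv:2612.49433, 2026.
- N. S. Dergacheva, A. A. Klyachko. Small non-Leighton two-complexes. *Math. Proc. Cambridge Philos. Soc.*, 2023.
- Y. Eitan, Y. Gelberg, G. Bar-Shalom, F. Frasca, M. Bronstein, H. Maron. Topological blindspots: understanding and extending topological deep learning through the lens of expressivity. *ICLR*, 2025.
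- M. Gromov. Groups of polynomial growth and expanding maps. *Publ. Math. IHÉS*, 1981.
- Yu. Gurevich. The word problem for certain classes of semigroups. *Algebra i Logika*, 1966.
- Yu. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.*, 1972.
- M. Hajij et al. Topological deep learning: going beyond graph data. arXiv:2206.00606, 2022.
- P. Hall. On the finiteness of certain soluble groups. *Proc. London Math. Soc.*, 1959.
- O. Kharlampovich. A finitely presented solvable group with unsolvable word problem. *Izv. Akad. Nauk SSSR*, 1981.
- B. Kitchens, K. Schmidt. Automorphisms of compact groups. *Ergodic Theory Dynam. Systems*, 1989.
- F. Ledrappier. Un champ markovien peut être d'entropie nulle et mélangeant. *C. R. Acad. Sci. Paris*, 1978.
- F. T. Leighton. Finite common coverings of graphs. *J. Combin. Theory B*, 1982.
- V. Losert. On the structure of groups with polynomial growth. *Math. Z.*, 1987.
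- W. Magnus. Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring. *Math. Ann.*, 1935.
- A. I. Mal'cev. On homomorphisms onto finite groups. *Uchen. Zap. Ivanov. Gos. Ped. Inst.*, 1958.
- D. T. Wise. Complete square complexes. *Comment. Math. Helv.*, 2007.

## Appendix

Appendix A establishes two basic facts about coverings. Appendices B and C prove Propositions 4.4 and 4.5, and Appendix D proves Theorem 5.1.

## A Background on Coverings

**Lemma A.1.** *The CC coverings of a simplicial complex are exactly its simplicial coverings, that is, the surjective simplicial maps that are isomorphisms on closed stars of nodes.*

*Proof.* Let $\rho$ be a CC covering. By lower incidence, each 0-cell upstairs contains just one 0-cell and is therefore a singleton. Each $r$-cell then has $r+1$ nodes, which map bijectively to the nodes of its image. It contains $\binom{r+1}{j+1}$ cells of rank $j$, so all its nonempty subsets are cells. Thus $\rho$ is a simplicial map between simplicial complexes. At a node, upper incidence gives a bijection on the simplices containing it, and adjacency gives injectivity on its neighbors. Hence $\rho$ is an isomorphism on closed stars.

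Conversely, let $\rho$ be a simplicial covering. The incidence and adjacency neighborhoods of a cell $x$ are determined inside the closed star of any node of $x$, so they map bijectively. A simplex $y$ meeting $\rho(x)$ has exactly one lift meeting $x$, namely the lift containing the face of $x$ above $y\cap\rho(x)$. This gives the bijection on co-adjacency neighborhoods. ∎

**Lemma A.2.** *The pairs of inputs with a finite common cover are enumerable, as are the pairs with no common cover.*

*Proof.* For the first claim, search through finite complexes and maps. For the second, a common cover of $X,Y$ is a nonempty complex whose nodes are labeled by pairs of nodes of $X$ and $Y$, such that both labelings are isomorphisms on closed stars. Surjectivity follows from connectedness. Since stars have bounded size, these structures are the models of a first-order sentence computable from $X,Y$. Unsatisfiable sentences are enumerable by Gödel's completeness theorem. ∎

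## B Linear Systems as Complexes

We first construct node-colored complexes and then remove the colors.

**Construction.** Let $\tilde B$ be the universal cover of $B$, with base node $o$ and the left action of $G$. For each term $t$, choose an edge path

$$o=v_{t,0},\ v_{t,1},\ \dots,\ v_{t,m_t}=h_to$$

with $m_t\ge2$, allowing backtracking. Define a directed graph $K$ with three kinds of nodes, where $g\in G$ and $a\in\mathbb F_2$:

- *variable nodes* $(g,i,a)$;
- *wire nodes* $(g,t,r,a)$, for $0<r<m_t$;
- *equation nodes* $(g,j,y)$, for $y\in\mathbb F_2^{T_j}$.

For each $t\in T_j$, its edges are

$$(g,j,y)\to(g,t,1,y_t),\qquad (g,t,r,a)\to(g,t,r+1,a),\qquad (g,t,m_t-1,a)\to(gh_t,i_t,a),$$

where $0<r<m_t-1$ in the middle expression. Define $p:K\to\tilde B$ by sending variable and equation nodes to $go$, and wire nodes to $gv_{t,r}$. This map takes edges to edges.

Let $Z$ be obtained from $\tilde B$ by adding, for every edge $z\to z'$ of $K$, the triangles

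$$\{z,z',p(z')\}\quad\text{and}\quad\{z,p(z),p(z')\}$$

together with their faces. The group $G$ acts on $Z$, and $p$ extends to an equivariant simplicial retraction onto $\tilde B$. A nontrivial element of $G$ moves every node of $\tilde B$ by distance at least three, so the same holds in $Z$. Hence $Z\to N\backslash Z$ is a simplicial covering for every subgroup $N$.

For a right-hand side $b$, define a coloring $c_b$, using disjoint palettes for the four kinds of nodes:

- a node of $\tilde B$ gets its image in $B$;
- a variable node gets $i$;
- a wire node gets $(t,r)$;
- an equation node $(g,j,y)$ gets $\big(j,\ b_j(g)+\sum_t y_t\big)$.

**Lemma B.1.** *$Z$ collapses equivariantly onto $\tilde B$. In particular, it is simply connected.*

*Proof.* Each edge $\{z,z'\}$ of $K$ lies in exactly one triangle. Collapse these pairs. Next, each edge $\{z,v\}$ with $z\in K$, $v\in\tilde B$ and $v\ne p(z)$ lies in the single remaining triangle $\{z,p(z),v\}$. Collapse these pairs as well. Every node $z\in K$ is now a leaf attached to $p(z)$. ∎

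**Lemma B.2.** *The isomorphisms $(Z,c_0)\to(Z,c_b)$ that fix $\tilde B$ pointwise correspond bijectively to solutions of the system. Such an isomorphism commutes with $h\in G$ exactly when its solution is invariant under left translation by $h$.*

*Proof.* Given any functions $x_i$, define an automorphism $\phi_x$ of $Z$ fixing $\tilde B$. It adds $x_i(g)$ to the bit of $(g,i,a)$. It adds $x_{i_t}(gh_t)$ to the bit of $(g,t,r,a)$ and to coordinate $y_t$ of $(g,j,y)$. This map carries $c_0$ to $c_b$ exactly when $x$ solves the system. The statement about translations follows from these formulas.

Conversely, let $\phi$ be an isomorphism fixing $\tilde B$. A variable node $(g,i,a)$ has no outgoing edge in $K$, so its only neighbor in $\tilde B$ is $go$. Thus $\phi$ preserves the pair $\{(g,i,0),(g,i,1)\}$. Let $x_i(g)$ record whether this pair is swapped.

Each wire node is the unique node of its color adjacent to its successor. Working backward along the wires gives $\phi=\phi_x$ on all wire nodes. Finally, an equation node is determined by its wire neighbors, so $\phi=\phi_x$ everywhere. ∎

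**Removing colors.** Number the finitely many colors by positive integers. Given a colored complex $(C,c)$ of minimum degree at least two, form $\mathrm U(C,c)$ by barycentrically subdividing $C$ and attaching a pendant path of length $c(v)$ at each original node $v$. This operation commutes with coverings, and its homeomorphism type does not depend on $c$. If $C$ has dimension two, the result is the triangular lift of its graph, since barycentric subdivisions are clique complexes.

The colored complex can be recovered from $\mathrm U(C,c)$. Repeated deletion of leaves identifies the pendant paths, and hence the original nodes and their colors. The original neighbors of each remaining node are the nodes of the simplex it subdivides. Isomorphisms of these uncolored complexes therefore correspond bijectively to isomorphisms of the colored ones. This applies to $Z$ and its quotients, because every node of $K$ lies in a triangle.

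*Proof of Proposition 4.4.* Set

$$X_*=\mathrm U(G\backslash Z,c_0),\qquad X=\mathrm U(N\backslash Z,c_0),\qquad Y=\mathrm U(N\backslash Z,c_b).$$

The last two complexes are computed from $N\backslash\tilde B$ by the formulas above, with $g\in G/N$. For each $(g,j)$, exactly half of the equation nodes have either color, regardless of $b$. So $X$ and $Y$ have equal cell counts. The rest of (1) and (2) follows from Lemma B.1 and the properties of $\mathrm U$.

The universal covers of $X$ and $Y$ are $\mathrm U(Z,c_0)$ and $\mathrm U(Z,c_b)$. By Lemma B.2, a solution gives an isomorphism between them. A periodic solution gives one that commutes with a finite-index subgroup of $N$, and the quotient by that subgroup is a finite common cover.

Conversely, a common cover gives an isomorphism $\phi:(Z,c_0)\to(Z,c_b)$. Its restriction to $\tilde B$ commutes with the projection to $B$, so it is an element of $G$. Since $G$ preserves $c_0$, we may precompose with the inverse of this element and assume that $\phi$ fixes $\tilde B$. Lemma B.2 gives a solution.

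If the common cover is finite, $\phi$ can be chosen to conjugate a finite-index subgroup $N'\le G$ into $N$. This property survives the normalization above, after conjugating $N'$. For $h\in N'$, the elements $h$ and $\phi h\phi^{-1}$ of $G$ agree on $\tilde B$, so they are equal. The solution is thus $N'$-invariant. It factors through the quotient by the normal core of $N'$, so it is periodic. ∎

## C Machines as Linear Systems

**A reversible machine.** Consider deterministic machines with two stacks over a finite alphabet $\Sigma$. Each state designates one stack as its *front* and the other as its *back*. An instruction, selected by the state and the top front letter, pops that letter, pushes prescribed words on the two stacks, and changes state. Such machines simulate Turing machines by storing the two halves of the tape, with end markers.

Write configurations as $(u,q,v)$, with the top of each stack at the right end of its word. Fix a machine and computable initial configurations $(u_n,s,v_n)$ such that the machine halts in state $q_i$ whenever $n\in P_i$. We may assume that no instruction enters the start state $s$, and that every state occurs in some instruction.

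Enlarge $\Sigma$ to $\Omega$ by adding *waste letters*: a name for each instruction, and a symbol $\circ$. The new machine has two kinds of rules.

1. Perform an original instruction, then push its name on the back stack of the new state.
2. In a non-halting state other than $s$, pop a waste letter $w$ from the front. Push $w$ and then $\circ$ on the back, and keep the state.

The new machine is deterministic. Rules of the second kind shorten the front stack, so only finitely many occur in succession. Erasing the waste therefore recovers the original run, with the same halting state.

Each configuration also has at most one predecessor. Indeed, after any step, the top back letter is either an instruction name, which identifies the rule, or $\circ$, in which case the state and the next letter identify it. Configurations with state $s$ have no predecessor. Consequently, if $\mathcal R$ is the set of configurations in the run from $(u_n,s,v_n)$, then every step $c\to c'$ satisfies

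$$c\in\mathcal R\iff c'\in\mathcal R.\tag{1}$$

We write each rule as $(u,q,v)\to(u',q',v')$. It takes $(\alpha u,q,\beta v)$ to $(\alpha u',q',\beta v')$ for all words $\alpha,\beta\in\Omega^*$.

**Difference operators.** Let $G=F(\Omega)\times F(\Omega)$. For $a\in\Omega$ and $x:G\to\mathbb F_2$, put

$$(L_ax)(g,h)=x(ga,h)+x(g,h),\qquad (R_ax)(g,h)=x(g,ha)+x(g,h).$$

For a word $u=a_1\cdots a_k$, let $L_u=L_{a_1}\cdots L_{a_k}$, and define $R_u$ in the same way. Every $L_u$ commutes with every $R_v$.

The assignment $a\mapsto1+a$ defines a homomorphism $\mu$ from $F(\Omega)$ to the units of the noncommutative power series ring $\mathbb F_2\langle\langle\Omega\rangle\rangle$. Let $\mu_u(g)$ be the coefficient of the word $u$ in $\mu(g)$, and set

$$e_{u,v}(g,h)=\mu_u(g)\,\mu_v(h).$$

Since $\mu(ga)+\mu(g)=\mu(g)a$, we have

$$L_uR_v\,e_{w,z}=\begin{cases}e_{\alpha,\beta}&\text{if }w=\alpha u\text{ and }z=\beta v,\\0&\text{otherwise.}\end{cases}\tag{2}$$

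In particular, $L_uR_ve_{u,v}$ is the constant function $1$.

Truncating $\mu$ above degree $k$ gives a homomorphism to an explicit finite group. If $D$ is its kernel, every $e_{u,v}$ with $|u|,|v|\le k$ factors through $G/(D\times D)$.

*Proof of Proposition 4.5.* Take one unknown $x_q$ for each state, and impose

$$\begin{aligned}
L_uR_vx_q+L_{u'}R_{v'}x_{q'}&=0&&\text{for each rule }(u,q,v)\to(u',q',v'),\\
x_{q_0}&=0,\\
x_s&=e_{u_n,v_n}.
\end{aligned}$$

Expanding the operators gives a system as in Definition 4.3. Only the right-hand side depends on $n$, and truncating $\mu$ computes the required quotient.

Suppose $n\in P_0$ and a solution exists. Applying $L_\alpha R_\beta$ to the rule equations shows that the function $L_uR_vx_q$ is the same for every configuration $(u,q,v)$ of the run. It equals $1$ at the initial configuration and $0$ at the final one, a contradiction.

Suppose $n\in P_1$. The run $\mathcal R$ is finite, so the functions

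$$x_q=\sum_{(u,v):\,(u,q,v)\in\mathcal R}e_{u,v}$$

are periodic. The state $q_0$ never occurs and $s$ occurs only initially, so the last two equations hold. For each rule, (2) and (1) give

$$L_uR_vx_q=\sum_{(\alpha u,q,\beta v)\in\mathcal R}e_{\alpha,\beta}=\sum_{(\alpha u',q',\beta v')\in\mathcal R}e_{\alpha,\beta}=L_{u'}R_{v'}x_{q'}.\qquad∎$$

**Remark C.1 (Fixed homotopy type).** If both complexes may vary, their homotopy type can be fixed. Replace the last equation by $L_{u_n}R_{v_n}x_s=1$. Both halves of the proof remain valid, and all right-hand sides are now constant.

Embed $F(\Omega)$ with finite index in $F_2$. Solutions restrict to a finite-index subgroup and extend from it one left coset at a time, and both operations preserve periodicity. Proposition 4.4 with $N=G=F_2\times F_2$ now gives undecidability for complexes homotopy equivalent to a product of two figure-eights.

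## D Virtually Nilpotent Fundamental Groups

We use four published results.

- **Gromov (1981).** A finitely generated group of polynomial growth is virtually nilpotent.
- **Losert (1987).** A compactly generated locally compact group of polynomial growth has a compact normal subgroup with Lie quotient.
- **Hall (1959).** A finitely generated group having an abelian normal subgroup with nilpotent quotient is residually finite.
- **Mal'cev (1958).** Every subgroup of a finitely generated nilpotent group is an intersection of finite-index subgroups.

A map of a group $Q$ to itself is *affine* if it is an automorphism followed by a right translation. We call that automorphism its linear part.

**Lemma D.1.** *Let a finitely generated nilpotent group $\Lambda$ act on a profinite group $Q$ by continuous affine maps. Let $S$ be a finite simple group, possibly cyclic. Suppose there are finitely many continuous surjective homomorphisms $Q\to S$ whose translates under the linear parts separate the points of $Q$. Then the action has a finite orbit.*

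*Proof.* **Abelian case.** Suppose $S=\mathbb F_p$. Then $Q$ is elementary abelian. By Pontryagin duality, the given characters and their translates span its continuous dual $Q^*$.

Let $E$ be the space of functions $Q\to\mathbb F_p$ that are a continuous character plus a constant. The affine action makes $E$ a $\Lambda$-module. It is finitely generated, since the constants form a submodule with quotient $Q^*$. Hall's theorem, applied to $E\rtimes\Lambda$, gives a finite-index submodule $E'$ that does not contain the constant function $1$.

Choose a linear functional on $E$ that vanishes on $E'$ and sends $1$ to $1$. By duality, it is evaluation at some point $k\in Q$. Since $E$ separates points, $k$ is fixed by the finite-index subgroup of $\Lambda$ acting trivially on $E/E'$.

**Nonabelian case.** Let $J$ be the set of kernels of the translated surjections. It has finitely many $\Lambda$-orbits. A group surjects onto the product of its quotients by finitely many distinct normal subgroups whenever these quotients are nonabelian simple. Together with compactness and $\bigcap J=1$, this gives

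$$Q=\prod_{j\in J}Q/j.$$

An element $\lambda$ maps cosets of $j$ to cosets of $\lambda(j)$. Let $H_j$ be the stabilizer of $j$, and let $H_j^0$ be its finite-index subgroup acting trivially on the set $Q/j$. By Mal'cev's theorem, there is a finite-index normal subgroup $\Lambda'$ such that $\Lambda'\cap H_j\le H_j^0$ for one $j$ in each orbit. By normality, this holds for all $j$.

Choose a coset of one $j$ in each $\Lambda'$-orbit, and transport it by $\Lambda'$. The containment just proved makes this well defined. The resulting point of $\prod_jQ/j$ is fixed by $\Lambda'$. ∎

*Proof of Theorem 5.1.* Identify the two universal covers with one complex $\tilde X$. Give $\mathcal G=\operatorname{Aut}(\tilde X)$ the topology of pointwise convergence. This group is totally disconnected and locally compact, and the deck groups $\Gamma,\Gamma'$ of $X,Y$ are discrete cocompact subgroups.

**Step 1: agreement modulo a compact group.** Since $\Gamma$ is finitely generated and virtually nilpotent, $\mathcal G$ is compactly generated, and both $\mathcal G$ and $\Gamma'$ have polynomial growth. Losert's theorem gives a compact normal subgroup $W$ such that $\mathcal G/W$ is a Lie group. This quotient is totally disconnected, so it is discrete.

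By Gromov's theorem, $\Gamma'$ is also virtually nilpotent. Choose torsion-free nilpotent subgroups of finite index in $\Gamma$ and $\Gamma'$. They meet $W$ trivially, and their images have finite index in $\mathcal G/W$. Let $\Lambda$ be the intersection of these images. Lifting gives injections

$$\alpha:\Lambda\to\Gamma,\qquad\beta:\Lambda\to\Gamma'$$

with finite-index images, such that $\alpha(\lambda)\beta(\lambda)^{-1}\in W$ for all $\lambda$. For $w\in W$, write $\lambda(w)=\alpha(\lambda)w\alpha(\lambda)^{-1}$.

**Step 2: a finite filtration.** The orbits of the compact group $W$ on nodes are finite. Hence some finite $W$-invariant set of nodes meets every $\alpha(\Lambda)$-orbit. Its pointwise stabilizer $V$ in $W$ is open and normal in $W$, and $\bigcap_\lambda\lambda(V)=1$.

Lift a chief series of the finite group $W/V$ to $W=V_0>\dots>V_r=V$, and put

$$W_i=\bigcap_{\lambda\in\Lambda}\lambda(V_i).$$

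These are closed, $\Lambda$-invariant normal subgroups of $W$, with $W_0=W$ and $W_r=1$.

Let $Q_i=W_i/W_{i+1}$. The homomorphisms

$$Q_i\to V_i/V_{i+1},\qquad wW_{i+1}\mapsto\lambda^{-1}(w)V_{i+1}\qquad(\lambda\in\Lambda)$$

separate points. They have the same image, which is normal in $W/V_{i+1}$. Since $V_i/V_{i+1}$ is a chief factor, either $Q_i$ is trivial or all these maps are surjective. A chief factor is a power of a finite simple group. Taking coordinates, the hypothesis of Lemma D.1 on linear parts therefore holds for every nontrivial $Q_i$. It also holds for every finite-index subgroup of $\Lambda$, after including translates by coset representatives.

**Step 3: conjugating into agreement.** We construct finite-index subgroups $\Lambda_i\le\Lambda$ and $W$-conjugates $\beta_i$ of $\beta$ such that

$$\alpha(\lambda)\beta_i(\lambda)^{-1}\in W_i\qquad\text{for all }\lambda\in\Lambda_i.$$

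Start with $\Lambda_0=\Lambda$ and $\beta_0=\beta$. Given $\Lambda_i$ and $\beta_i$, the formula

$$w\longmapsto\alpha(\lambda)\,w\,\beta_i(\lambda)^{-1}=\lambda(w)\cdot\alpha(\lambda)\beta_i(\lambda)^{-1}$$

defines an affine action of $\Lambda_i$ on $Q_i$. By Lemma D.1, or trivially if $Q_i=1$, some coset $kW_{i+1}$ is fixed by a finite-index subgroup $\Lambda_{i+1}\le\Lambda_i$. Thus

$$\alpha(\lambda)\,k\,\beta_i(\lambda)^{-1}k^{-1}\in W_{i+1}\qquad\text{for all }\lambda\in\Lambda_{i+1},$$

and we may take $\beta_{i+1}=k\beta_ik^{-1}$.

At $i=r$, the maps $\alpha$ and $\beta_r$ agree on $\Lambda_r$. Hence the finite complexes $\alpha(\Lambda_r)\backslash\tilde X$ and $\beta(\Lambda_r)\backslash\tilde X$ are isomorphic. The first covers $X$ and the second covers $Y$.

To decide the criterion for such pairs, run the two enumerations of Lemma A.2 in parallel. Exactly one of them lists the given pair. ∎
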